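\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,array,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{Proposition}{\textbf{Proposition}}
\newtheorem{Remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{The Exact Cost of Rateless Model Broadcast to Clients with Heterogeneous Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
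\maketitle

\begin{abstract}
In federated learning (FL), the server broadcasts each global model to within a squared-error budget, and every client decodes with its own prior. Suppose that each of $K$ clients could be served by a dedicated message of $R$ bits per weight. For lossless delivery, $R$ bits also suffice for all of them together. For lossy delivery, the classical general guarantee is $R+1/2$. We show that the worst-case cost for large models is
\[
\min\Big\{KR,\ R+\tfrac12\log_2\big(1+\sqrt{1-2^{-2R}}\big)\Big\}.
\]
For each $R$, this is exact for all but at most one value of $K$, where it is correct to within $0.042$ bit. The second term is approached for all $R$ at once by a single rateless stream whose encoder knows nothing about the priors. The converse holds even if the server knows every prior, and three clients force the full cost once $R\ge0.21$. We also determine the cost when the broadcast may be less accurate than the dedicated messages. No independence among the weights is assumed.
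\end{abstract}

\section{Introduction}

Federated learning (FL) alternates local training at the clients with aggregation at a server \cite{mcmahan}. Every round ends with the broadcast of a large model over links of unequal quality. The model need not arrive exactly, because convergence is governed by its squared reconstruction error. Moreover, each client already holds earlier models, data and updates that help to predict it.

Qin \emph{et al.} \cite{qin} exploit both facts. They derive a per-round distortion budget, quantize the model with a dither, and broadcast the bitplanes with a Raptor code that each client decodes using its own prior. How close such a system can come to the limit of each client is not known, for two reasons. \textit{First}, one rateless stream serves all priors optimally when delivery is lossless \cite{sgarro,tuncel}, but lossy delivery needs a quantizer, and different priors call for different quantizers. \textit{Second}, the classical bounds on this mismatch are additive: $0.754$ bit per weight for scalar quantizers and $1/2$ bit for vector quantizers \cite{ziv,zamirfeder,zamir}. They say little when the priors are good, so that a client needs far less than one bit per weight. This leads to two questions.

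\textit{\textbf{RQ1:} If each client alone needs $R$ bits per weight, how many does one broadcast to all of them need?}

\textit{\textbf{RQ2:} Can a rateless code attain this limit, and must the server know the priors?}

We answer both in the worst case over all priors. The key quantity is
\begin{equation}\label{eq:g1}
g(R)=R+\tfrac12\log_2\Big(1+\sqrt{1-2^{-2R}}\Big).
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We prove that the optimal rate for $K$ clients is $\min\{KR,g(R)\}$, except for at most one value of $K$, where a gap below $0.042$ bit remains. The half-bit loss is therefore unavoidable at high rates. At low rates the cost for many clients is of order $\sqrt R$.
\item We construct one stream that serves each client after about $g(R)$ bits per weight, where $R$ is that client's own dedicated rate. The encoder does not know the priors. A fountain version handles unknown channels.
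\item We prove the converse for a server that knows all priors. With many clients, it also holds for the average distortion that enters the convergence bound of \cite{qin}.
\item We extend these results to priors whose dedicated messages achieve a fraction $\kappa<1$ of the distortion budget. The cost is then at most $R/(1-\kappa)$, with no additive term.
\end{itemize}

Section II discusses related work, and Section III sets up the model. Section IV gives the converse. Section V gives the rateless scheme and the exact rate. Section VI evaluates the formulas, and Section VII concludes. Table \ref{tab:not} lists the main notation.

\begin{table}[t]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{|c|p{0.66\columnwidth}|}
\hline
Variable & Definition\\\hline
$d$, $K$ & Numbers of weights and of clients\\\hline
$\w$, $\hat\w_k$ & Global model and its estimate at client $k$\\\hline
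$D$ & Distortion budget per weight\\\hline
$R$, $\kappa D$ & Rate and distortion of a dedicated message\\\hline
$\cL_k$ & List of client $k$\\\hline
$C$ & Capacity per unerased symbol\\\hline
$B_K$ & Optimal broadcast rate\\\hline
$t^\star$, $g$, $a$ & Functions of $(R,\kappa)$ in \eqref{eq:t}--\eqref{eq:a}\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Downlink broadcast in FL.}
Digital and analog broadcast over a noisy downlink are analyzed in \cite{amiri}. Differential coding that tolerates decoding failures is proposed in \cite{hu}. Rateless coding with client priors is developed in \cite{qin}. These works design and analyze particular schemes.

\textbf{Side information at several decoders.}
For lossless delivery, the largest conditional entropy suffices \cite{sgarro}. This extends to noisy broadcast \cite{tuncel} and to incremental transmission \cite{draper}. The lossy problem generalizes Wyner--Ziv coding \cite{wz}. It is solved for degraded side information \cite{hb} and in some two-decoder cases with an informed encoder \cite{kaspi}, while only bounds are known in general \cite{timo,nayak}. We do not solve it for each given source. Instead, we find its worst case in terms of the single-decoder rate.

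\textbf{The price of universality.}
The closest results are the half-bit bounds of Zamir and Feder \cite{zamirfeder} and Zamir \cite{zamir}, which add independent noise of variance $D$ to the source. Our rate is strictly smaller for every finite $R$ and has a matching converse. Wyner--Ziv coding with side information constrained only by its distortion is studied in \cite{wk}. Nearest-neighbor sketches \cite{kor} and posterior sampling \cite{jalal} need no prior at the encoder, but they lose factors in both size and error. In \cite{hop}, one codebook is shown to lose at most $0.11$ bit over all quadratic metrics. There the metric varies, whereas here the prior varies.

\textbf{Techniques.}
Our encoder uses the Poisson functional representation \cite{lieg,lian}. Our reconstruction step is a pathwise version of the single-crossing property of the minimum mean-square error \cite{gwsv}, obtained from a known identity between information density and estimation error \cite{vw}. Our converse applies the Brascamp--Lieb inequality on a typical set, in the spirit of \cite{lccv}.

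\section{System Model and Preliminaries}

Logarithms are binary unless written $\ln$. Asymptotics refer to $d\to\infty$ with the other parameters fixed, and are uniform over models, lists and codes. We write w.h.p.\ for ``with probability tending to one'', $\phi_s$ for the density of $\cN(\mathbf 0,s\I_d)$, and $\kl(p\|q)$ for the binary relative entropy.

\subsection{Model Broadcast with Client Priors}

In one round, the server holds $\w\in\RR^d$ and client $k$ outputs $\hat\w_k$. The downlink enters the convergence bound of \cite[Theorem~1]{qin} only through
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K\E\|\hat\w_k-\w\|^2 .
\end{equation}
Given a budget $D>0$, we call client $k$ \emph{served} if $\|\hat\w_k-\w\|^2\le dD$. We measure a prior by what a dedicated message can achieve with it.

\begin{Definition}
Let $R>0$ and $0<\kappa\le1$. A list $\cL$ of at most $2^{dR}$ points of $\RR^d$ is an \emph{$(R,\kappa)$-prior} for $\w$ if some $\mathbf v\in\cL$ satisfies $\|\w-\mathbf v\|^2\le\kappa dD$.
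\end{Definition}

This covers every form of side information. Take any scheme, tailored to one client, that sends $dR$ bits. The client can list its outputs over all messages, and this list is an $(R,\kappa)$-prior whenever the scheme attains distortion $\kappa D$. Conversely, a server that knows such a list can send the index of $\mathbf v$. The case $\kappa=1$ compares broadcast and unicast at equal distortion.

As in dithered quantization, all parties share a random seed independent of the model and the lists. The server may use $\w$ and all of $\cL_1,\dots,\cL_K$. Its encoder is \emph{blind} if it ignores the lists. Client $k$ uses $\cL_k$ and what it receives.

\begin{Definition}
$B_K(R,\kappa)$ is the infimum of all $b$ for which a common message of $db$ bits serves all $K$ clients w.h.p., for every $\w$ and every choice of $(R,\kappa)$-priors for $\w$.
\end{Definition}

By scaling, $B_K$ does not depend on $D$.

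\subsection{Channel Model}

Each client sees a binary-input memoryless symmetric channel of some capacity $C>0$. In addition, symbols are erased in a pattern independent of the seed, the inputs and the noise. There is no feedback. This includes the noiseless link, as well as the Gilbert--Elliott downlink of \cite{qin} with its bad state treated as an erasure. A client with $N$ unerased symbols has \emph{collected} $NC/d$ bits per weight.

Let $\z$ be the unerased outputs, let $\bar P$ be their law under uniform inputs, and put $\jmath(\mathbf c,\z)=\log[P(\z|\mathbf c)/\bar P(\z)]$. For any transmitted string $\mathbf c$, this is a sum of $N$ i.i.d.\ terms with mean $C$ and finite variance. So for $N=O(d)$,
\begin{equation}\label{eq:ch1}
\jmath(\mathbf c,\z)=NC+o(d)\quad\text{w.h.p.}
\end{equation}
For an independent uniform string $\mathbf c'$, Markov's inequality gives
\begin{equation}\label{eq:ch2}
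\Pr[\jmath(\mathbf c',\z)\ge x\mid\z]\le2^{-x}.
\end{equation}

\subsection{The Rate Function}

The function $(1-t)(1+\kappa t)$ decreases strictly from $1$ to $0$ on $[0,1]$. Define $t^\star\in(0,1)$, $g=g(R,\kappa)$ and $a$ by
\begin{gather}
(1-t^\star)(1+\kappa t^\star)=2^{-2R},\label{eq:t}\\
g=-\tfrac12\log(1-t^\star)=R+\tfrac12\log(1+\kappa t^\star),\label{eq:g}\\
a=1-\kappa(1-t^\star).\label{eq:a}
\end{gather}
For $\kappa=1$ we have $a=t^\star=\sqrt{1-2^{-2R}}$, which gives \eqref{eq:g1}.

\section{Converse Analysis for an Informed Server}

We construct priors that leave a client two options. It can treat the model as a Gaussian vector, which costs $g$ bits per weight, or it can identify the correct entry of its list. We place these entries so that identifying all of them is also expensive.

Let $v=2^{2g}$, so that $av=v-\kappa$. Let $(\W,\V_1,\dots,\V_K)$ be centered, jointly Gaussian and i.i.d.\ across the $d$ coordinates. We require for each $k$ that
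\begin{equation}\label{eq:hard}
\V_k\sim\cN(\mathbf0,av\I),\qquad \W-\V_k\sim\cN(\mathbf0,\kappa\I),
\end{equation}
and that these two vectors be independent. The model is $\W\sim\cN(\mathbf0,v\I)$.

The list $\cL_k$ has $M=\lfloor2^{dR}\rfloor$ entries. It holds $\V_k$ at a uniform position $J_k$, and fresh $\cN(\mathbf0,av\I)$ vectors elsewhere. All positions and fresh vectors are drawn independently. Thus $J_k$ is independent of $\cL_k$, and given $\cL_k$ the model is a uniform Gaussian mixture centered on the entries.

The first lemma shows that an accurate estimate of $\W$ essentially identifies $J_k$.

\begin{lemma}\label{lem:id}
Fix $D'>0$ and $k$. There are sets $\mathcal S(\y,\cL_k)$ of at most $d^2$ positions, and an event $\mathcal E_k$ that holds w.h.p., such that every estimate $\y=\y(\cL_k)$ satisfies
\begin{multline*}
\Pr\big[\mathcal E_k,\ \|\W-\y\|^2\le dD',\ J_k\notin\mathcal S(\y,\cL_k)\big]\\
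\le(D'/v)^{d/2}\,2^{o(d)}.
\end{multline*}
\end{lemma}
The proof is in Appendix \ref{app:id}.

The second lemma bounds the chance that all clients identify their entries together. Let $K\ge2$. We say that $\V_1,\dots,\V_K$ have \emph{alignment} $\alpha\in[1/K,1)$ if their $K\times K$ correlation matrix has eigenvalue $K\alpha$ on the all-ones vector and eigenvalue $\lambda=K(1-\alpha)/(K-1)$ on its orthogonal complement. With $\delta=2^{-2R}$, put
\begin{equation}\label{eq:Gamma}
\Gamma_K(\alpha)=
\begin{cases}
KR-\frac K2\kl\big(\frac1K\big\|\alpha\big),&\delta<\lambda,\\[3pt]
\frac12\log\frac{\alpha}{\delta-1+\alpha},&\delta\ge\lambda.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:bl}
Let $\V_1,\dots,\V_K$ have alignment $\alpha$. There is an event $\mathcal F$, determined by these vectors and holding w.h.p., such that
\[
\E\Big[1_{\mathcal F}\prod_{k=1}^Kf_k(\V_k)\Big]\le2^{-d\Gamma_K(\alpha)+o(d)}
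\]
for all measurable $f_k:\RR^d\to[0,1]$ with $\E f_k(\V_k)\le d^2/M$.
\end{lemma}
The proof is in Appendix \ref{app:bl}.

The two lemmas yield the converse. Define
\[
\underline B_K=
\begin{cases}
\min\{KR,g\},&K\le1/a,\\
KR-\frac K2\kl\big(\frac1K\big\|a\big),&1/a<K<1+\kappa/a,\\
g,&K\ge1+\kappa/a.
\end{cases}
\]

\begin{Theorem}[Converse]\label{thm:conv}
Suppose that the clients' channels have the same law, and that each client w.h.p.\ collects at most $b$ bits per weight. In each case below there is a distribution of the model and of $K$ $(R,\kappa)$-priors for which the conclusion holds for every code.
\begin{enumerate}
\item[(i)] If $b<\underline B_K$, some client is not served with probability at least $1/K-o(1)$. On a common noiseless link, the probability that all are served tends to zero.
\item[(ii)] If $b<g$ and $K$ is large enough in terms of $(b,R,\kappa)$, then
\[
\liminf_{d\to\infty}\frac1{Kd}\sum_{k=1}^K\E\|\hat\w_k-\W\|^2>D.
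\]
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:conv}.

\section{Rateless Broadcast without Knowledge of the Priors}

We now match the converse with a blind encoder. Throughout this section we scale so that $D=1$, and we write $G(t)=-\frac12\log(1-t)$, with $G(1)=\infty$.

\subsection{System Overview}

The encoder is specified by times $0=t_0<t_1<\dots\le1$, with $\Delta_j=t_j-t_{j-1}$. A client with an $(R,\kappa)$-prior $\cL$ uses the Gaussian mixture
\begin{equation}\label{eq:mix}
\mu=\frac1{|\cL|}\sum_{\mathbf v\in\cL}\cN(\mathbf v,\kappa\I).
\end{equation}
This is only a decoding device. The model $\w$ is fixed and need not be drawn from $\mu$.

\noindent\textbf{(1) Codebook.}
The seed defines a rooted tree. The children of each node are the points $(\mathbf u,\theta)$ of an independent unit-intensity Poisson process on $\RR^d\times(0,\infty)$. Each child has an independent \emph{label}, which is an infinite string of fair bits.

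\noindent\textbf{(2) Quantization.}
The server starts at the root. In step $j$ it moves to the child that minimizes $\theta/\phi_{\Delta_j}(\mathbf u-\Delta_j\w)$. By the mapping theorem for Poisson processes, the minimum is a standard exponential variable, and the selected vector is $\mathbf U_j\sim\cN(\Delta_j\w,\Delta_j\I)$, independently over $j$. Hence the sums $\mathbf U_1+\dots+\mathbf U_j$ can be identified with the values at times $t_j$ of
\[
\Y_s=s\w+\B_s,
\]
where $\B$ is a standard Brownian motion in $\RR^d$.

\noindent\textbf{(3) Transmission.}
Layer $j$ of the broadcast consists of bits of the label of the node selected in step $j$.

\noindent\textbf{(4) Sequential decoding.}
Let $0=b_0<b_1<\dots<b_m$. Suppose that the client has collected at least $b_j-b_{j-1}$ bits per weight of layer $j$ for each $j\le m$. It discards any surplus. Fix a small $\eta>0$ and put $\rho_j=(2\pi e\Delta_j)^{-d/2}$. A node with path $(\mathbf u_i,\theta_i)_{i\le j}$ has the \emph{score}
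\begin{gather*}
S=\frac1d\log\frac{\rho_1\cdots\rho_j}{q_j(\mathbf u_1,\dots,\mathbf u_j)},\quad\text{where}\\
q_j(\mathbf u_1,\dots,\mathbf u_j)=\int\prod_{i\le j}\phi_{\Delta_i}(\mathbf u_i-\Delta_i\x)\,\mu(\dd\x).
\end{gather*}
The node is \emph{accepted} if
\begin{itemize}
\item $S\le b_j-3j\eta$;
\item $\theta_i\le\rho_i2^{d\eta}$ for all $i\le j$;
\item for all $i\le j$, the $i$-th label on its path has $\jmath\ge d(b_i-b_{i-1}-\eta)$ against the outputs of layer $i$.
\end{itemize}
The client takes an accepted node of smallest depth $j\in\{1,\dots,m\}$, and treats $\mathbf u_1+\dots+\mathbf u_j$ as $\Y_{t_j}$. If there is none, it outputs $\mathbf 0$.

\noindent\textbf{(5) Reconstruction.}
The client applies the estimator of Lemma \ref{lem:est}(b) below, with $t=t_j$ and $\beta=b_j-\eta$.

\subsection{Reconstruction from a Coarse Description}

The plain estimate $\Y_t/t$ has distortion $1/t$. It needs $t=1$, which is the origin of the half-bit loss. To work with $t<1$, we show that a description that is cheap to decode can also be denoised. Define
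\begin{equation}\label{eq:Lambda}
\Lambda_s=\int e^{\langle\x-\w,\B_s\rangle-\frac s2\|\x-\w\|^2}\mu(\dd\x),\quad
\imath_s=-\frac{\log\Lambda_s}d.
\end{equation}
Then $\Lambda_s$ is the likelihood of the observations up to time $s$ under $\mu$, divided by their likelihood under $\w$.

\begin{lemma}\label{lem:est}
Let $\cL$ be an $(R,\kappa)$-prior for $\w$, and let $0<t\le1$.
\begin{enumerate}
\item[(a)] W.h.p., $\imath_t\le R+\frac12\log(1+\kappa t)+o(1)$.
\item[(b)] For each $0\le\beta<G(t)$ there is a randomized estimator $\hat\w(\Y_t,\cL)$ with
\[
\Pr\big[\imath_t\le\beta,\ \|\hat\w-\w\|^2>d\big]\to0 .
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:est}.

\subsection{Decoding Analysis}

\begin{lemma}\label{lem:dec}
Suppose that $b_j\le G(t_j)$ for all $j\le m$, and that
\begin{equation}\label{eq:suff}
R+\tfrac12\log(1+\kappa t_m)<b_m .
\end{equation}
Then, for small enough $\eta$, a client with an $(R,\kappa)$-prior is served w.h.p.
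\end{lemma}
\begin{proof}
Take $\eta<\min_j(b_j-b_{j-1})$ so small that \eqref{eq:suff} holds with $b_m-3m\eta$ on the right. Let $S_j$ be the score of the selected node at depth $j$, with $S_0=0$.

\emph{The selected path.} W.h.p., $\phi_{\Delta_i}(\mathbf U_i-\Delta_i\w)=\rho_i2^{o(d)}$ for all $i\le m$. So the selected marks $\theta_i$ w.h.p.\ meet their bounds, and the selected labels pass their tests by \eqref{eq:ch1}. Also
\[
q_j(\mathbf U_1,\dots,\mathbf U_j)=\Lambda_{t_j}\prod_{i\le j}\phi_{\Delta_i}(\mathbf U_i-\Delta_i\w),
\]
so $S_j=\imath_{t_j}+o(1)$ w.h.p. By Lemma \ref{lem:est}(a), there is w.h.p.\ a first index $j^\star\in\{1,\dots,m\}$ with $S_{j^\star}\le b_{j^\star}-3j^\star\eta$. The selected node at that depth is accepted, and
\begin{equation}\label{eq:before}
S_i\ge b_i-3i\eta
\end{equation}
for all $0\le i<j^\star$.

\emph{Other paths.} Fix $0\le i<j\le m$. Condition on a selected path up to depth $i$ for which \eqref{eq:before} holds. The integral of $q_j$ over its last $j-i$ arguments is $q_i$. Hence the extensions with score at most $b_j-3j\eta$ have volume at most
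\[
\frac{q_i\,2^{d(b_j-3j\eta)}}{\rho_1\cdots\rho_j}
=\frac{2^{d(b_j-3j\eta-S_i)}}{\rho_{i+1}\cdots\rho_j}.
\]
Children at depth $l$ with admissible marks have intensity $\rho_l2^{d\eta}$ in $\RR^d$. So the expected number of depth-$j$ descendants that meet the score and mark conditions is at most $2^{d(b_j-b_i-2(j-i)\eta)}$.

If such a descendant leaves the selected path right after depth $i$, its last $j-i$ labels are independent of the point processes and of the channel outputs. By \eqref{eq:ch2}, they all pass with probability at most $2^{-d(b_j-b_i-(j-i)\eta)}$. Summing over $i$ and $j$, the probability that $j^\star$ exists and a wrong node of depth at most $j^\star$ is accepted is at most $m^22^{-d\eta}$.

\emph{Conclusion.} W.h.p.\ the client obtains $\Y_{t_{j^\star}}$, and $\imath_{t_{j^\star}}\le b_{j^\star}-\eta<G(t_{j^\star})$. Apply Lemma \ref{lem:est}(b) for each $j\le m$ and take a union bound.
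\end{proof}

\begin{Theorem}[Rateless broadcast]\label{thm:ach}
There are blind encoders with the following guarantees, which hold w.h.p.\ for every model and every $(R,\kappa)$-prior.
\begin{enumerate}
\item[(i)] \emph{All priors at once.} Fix $\epsilon>0$ and a memoryless symmetric channel of known capacity. One stream serves a client, whatever its $(R,\kappa)$, once it has collected $g(R,\kappa)+\epsilon+o(1)$ bits per weight.
\item[(ii)] \emph{Unknown channels.} Fix $t\in(0,1]$. One stream serves every client with $t^\star(R,\kappa)<t$ once it has collected $R+\frac12\log(1+\kappa t)+\epsilon$ bits per weight, for any $\epsilon>0$, any channel and any erasure pattern.
\end{enumerate}
\end{Theorem}
\begin{proof}
By \eqref{eq:t}, the inequality $R+\frac12\log(1+\kappa t)<G(t)$ is equivalent to $t>t^\star$, and hence to $G(t)>g$.

For (i), let $b_j=j\epsilon$ and $t_j=1-2^{-2b_j}$, so that $G(t_j)=b_j$. Send the layers in order, with $\lceil d\epsilon/C\rceil$ symbols each. Lemma \ref{lem:dec} applies with the least $m$ such that $b_m>g$.

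For (ii), use one layer with $t_1=t$ and send its label without end. Apply Lemma \ref{lem:dec} with $b_1$ slightly above $R+\frac12\log(1+\kappa t)$.
\end{proof}

In (ii), letting $t\downarrow t^\star(R,\kappa)$ serves all clients with $(R,\kappa)$-priors after about $dg/C$ unerased symbols, each at its own capacity $C$. The choice $t=1$ serves every prior within half a bit of its dedicated rate.

\subsection{The Optimal Broadcast Rate}

\begin{Theorem}[Exact cost]\label{thm:main}
Let $R>0$ and $0<\kappa\le1$. For every $K$ outside the interval $(1/a,\,1+\kappa/a)$,
\[
B_K(R,\kappa)=\min\{KR,\ g(R,\kappa)\},
\]
and this equals $g(R,\kappa)$ when $K\ge1+\kappa/a$. The interval contains at most one integer, and none if $\kappa\le1/2$. For such an integer,
\[
\min\{KR,g\}-0.042\le B_K\le\min\{KR,g\}.
\]
\end{Theorem}
\begin{proof}
Sending all $K$ indices gives $B_K\le KR$. Theorem \ref{thm:ach}(i) gives $B_K\le g$, and Theorem \ref{thm:conv}(i) gives $B_K\ge\underline B_K$. This settles every $K$ outside the interval.

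The endpoints $m_1=1/a>1$ and $m_2=1+\kappa/a$ differ by $\kappa t^\star/a\le1$. If $\kappa\le1/2$, then $a>1-\kappa\ge\kappa$, so $m_2<2$.

Now let $m_1<K<m_2$. The identities $1-a=\kappa/v$ and $2^{-2R}=(a+\kappa)/v$ give
\[
\underline B_K=KR-\tfrac K2\kl\big(\tfrac1K\big\|\tfrac1{m_1}\big)
=g-\tfrac K2\kl\big(\tfrac1K\big\|\tfrac1{m_2}\big).
\]
It suffices to bound one of the two subtracted terms. If $K\ge3$, take an endpoint $m$ with $|m-K|\le1/2$. Bounding relative entropy by $\chi^2$-divergence, its term is at most
\[
\frac{(m-K)^2\log e}{2K(m-1)}\le\frac{\log e}{36}<0.042 .
\]
If $K=2$, the terms are $-\frac12\log(4p(1-p))$ at $p=a>1/2$ and at $p=a/(a+\kappa)\in[a/(1+a),1/2)$. Let $\varphi=(\sqrt5-1)/2$. The first value of $p$ lies in $[1-\varphi,\varphi]$ if $a\le\varphi$, and the second does otherwise. Finally, $-\frac12\log(4\varphi(1-\varphi))<0.042$.
\end{proof}

\begin{Remark}[Consequence for FL]
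Suppose that the weights lie in a fixed known range. Clipping $\hat\w_k$ to that range never increases the error, and failures then contribute $o(d)$ to \eqref{eq:avg}. So Theorem \ref{thm:ach} asymptotically meets the per-round budget of \cite{qin}. By Theorem \ref{thm:conv}(ii), no rate below $g$ guarantees that budget for many clients. This is a limit on meeting the distortion budget, and not on every possible training algorithm.
\end{Remark}

\section{Performance Evaluation}

\subsection{Comparison with the Half-Bit Bound}

Table \ref{tab:val} evaluates the formulas. At equal distortion, $g(R)-R$ increases to $1/2$ as $R\to\infty$, while $g(R)\sim\sqrt{R/(2\ln2)}$ as $R\to0$. At $R=0.001$, the optimal broadcast to many clients is about $18$ times shorter than the half-bit guarantee, and about $27$ times longer than one dedicated message. For $R\ge\frac12\log\frac43\approx0.208$ we have $a\ge1/2$. Then three clients already make the server's knowledge of the priors useless in the worst case.

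Slack in distortion removes the square root. Since $\ln(1+\kappa t)\le-\kappa\ln(1-t)$, Eq.~\eqref{eq:g} gives $g\le R/(1-\kappa)$ for $\kappa<1$. Thus accepting twice the distortion of a dedicated scheme costs at most twice its rate, for any number of clients.

\begin{table}[t]
\centering
\caption{Broadcast cost in bits per weight. For $\kappa=1$, $K^\star=\lceil1+1/a\rceil$ clients force the cost $g$.}\label{tab:val}
\begin{tabular}{|c|c|c|c|c|}
\hline
$R$ & $R+1/2$ & $g(R,1)$ & $K^\star$ & $g(R,1/2)$\\\hline
0.001 & 0.501 & 0.027 & 28 & 0.002\\\hline
0.01 & 0.51 & 0.090 & 10 & 0.020\\\hline
0.1 & 0.6 & 0.322 & 4 & 0.173\\\hline
1 & 1.5 & 1.450 & 3 & 1.249\\\hline
2 & 2.5 & 2.488 & 3 & 2.282\\\hline
\end{tabular}
\end{table}

\subsection{Priors That Are Independent across Weights}

The priors of Section IV couple the weights, whereas \cite{qin} uses a separate Gaussian mixture for each weight. Theorem \ref{thm:ach} covers both. For blind encoders, the half-bit loss at high rates persists for the simpler priors.

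\begin{Proposition}\label{prop:iid}
Let $R$ be a positive integer, and let
\[
b<R+\tfrac12\log\frac{2}{1+2^{-2R}}.
\]
There are a model and side information for two clients, i.i.d.\ across weights, with the following properties. Each conditional prior is a mixture of at most $2^R$ Gaussians. Each conditional rate--distortion function is at most $R$ at distortion $D$. No blind code of $db$ bits gives both clients $\E\|\hat\w_k-\W\|^2\le dD$.
\end{Proposition}
The proof is in Appendix \ref{app:iid}. At $R=2$ the bound is $2.456$, against $g(2)=2.488$.

\section{Conclusion}

We determined the worst-case cost of broadcasting a model to clients with arbitrary priors. Apart from at most one value of $K$, it is attained either by separate messages or by a rateless stream that ignores the priors. Three questions remain open. The first is the exact rate at the exceptional $K$. The second is whether $g(R,\kappa)$ is attainable for all $R$ at once when the channels are also unknown. The third is whether efficient codes can approach it, since our construction uses random codebooks and exhaustive search.

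\begin{thebibliography}{99}
\small
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{qin} Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, ``Rateless coding for efficient model broadcast in federated learning,'' arXiv:2611.15499, 2026.
\bibitem{sgarro} A. Sgarro, ``Source coding with side information at several decoders,'' \emph{IEEE Trans. Inf. Theory}, 1977.
\bibitem{tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, 1985.
\bibitem{zamirfeder} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, 1992.
\bibitem{zamir} R. Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, 1996.
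\bibitem{amiri} M. M. Amiri, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Convergence of federated learning over a noisy downlink,'' arXiv:2008.11141, 2020.
\bibitem{hu} C.-H. Hu, Z. Chen, and E. G. Larsson, ``Mixed-timescale differential coding for downlink model broadcast in wireless federated learning,'' arXiv:2607.13119, 2026.
\bibitem{draper} S. C. Draper, ``Universal incremental Slepian--Wolf coding,'' in \emph{Proc. Allerton Conf.}, 2004.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{hb} C. Heegard and T. Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, 1985.
\bibitem{kaspi} A. H. Kaspi, ``Rate-distortion function when side-information may be present at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 1994.
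\bibitem{timo} R. Timo, T. Chan, and A. Grant, ``Rate distortion with side-information at many decoders,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{nayak} J. Nayak, E. Tuncel, and D. G\"und\"uz, ``Wyner--Ziv coding over broadcast channels: Digital schemes,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{wk} S. Watanabe and S. Kuzuoka, ``Universal Wyner--Ziv coding for distortion constrained general side information,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{kor} E. Kushilevitz, R. Ostrovsky, and Y. Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' \emph{SIAM J. Comput.}, 2000.
\bibitem{jalal} A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, ``Instance-optimal compressed sensing via posterior sampling,'' in \emph{Proc. ICML}, 2021.
\bibitem{hop} A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, ``Price of metric universality in vector quantization is at most 0.11 bit,'' arXiv:2602.05790, 2026.
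\bibitem{lieg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{lian} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{vw} K. Venkat and T. Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{lccv} J. Liu, T. A. Courtade, P. Cuff, and S. Verd\'u, ``Smoothing Brascamp--Lieb inequalities and strong converses of coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, 1998.
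\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:id}}\label{app:id}
\begin{proof}
Let $\mathcal T=\{\x:|\|\x\|^2-dv|\le d^{2/3}\}$, so that $\W\in\mathcal T$ w.h.p. Let $\mathcal G$ be a $1$-net of the ball of radius $d$ about the origin, with $|\mathcal G|\le(3d)^d$. For $\y'\in\mathcal G$, put
\[
F_{\y'}(\mathbf v)=\Pr\big[\W\in\mathcal T,\ \|\W-\y'\|\le\sqrt{dD'}+1\,\big|\,\V_k=\mathbf v\big].
\]
A ball of radius $\sqrt{dD'}+1$ has volume at most $(2\pi eD')^{d/2}2^{o(d)}$. On $\mathcal T$, the density of $\W$ is at most $(2\pi ev)^{-d/2}2^{o(d)}$. Hence $\E F_{\y'}(\V_k)\le p$ for all $\y'$, where $p=(D'/v)^{d/2}2^{o(d)}$.

The $M$ values of $F_{\y'}$ on the list are i.i.d. By Markov's inequality, the $i$-th largest exceeds $6Mp/i$ with probability at most
\[
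\binom Mi\Big(\frac i{6M}\Big)^i\le(e/6)^i\le2^{-i}.
\]
Let $\mathcal E_k$ be the event that $\W\in\mathcal T$ and that no such excess occurs for any $\y'\in\mathcal G$ and $i>d^2$. It holds w.h.p., because $(3d)^d2^{-d^2}\to0$.

If $\|\y\|>d$, then for large $d$ no point of $\mathcal T$ is within $\sqrt{dD'}$ of $\y$, and we set $\mathcal S=\emptyset$. Otherwise let $\y'$ be a nearest net point, and let $\mathcal S$ hold the positions of the $d^2$ largest values of $F_{\y'}$. Given a list with no excess, the event in the lemma has probability at most
\[
\frac1M\sum_{d^2<i\le M}\frac{6Mp}{i}\le6p(1+\ln M)=p\,2^{o(d)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:bl}}\label{app:bl}
We use the geometric Brascamp--Lieb inequality, due to Ball in rank one; see \cite{barthe}. Let $P_i:\RR^n\to\RR^{n_i}$ be linear with $P_iP_i^\top=\I$, and let $c_i>0$ satisfy $\sum_ic_iP_i^\top P_i=\I$. Then all integrable $h_i\ge0$ satisfy
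\begin{equation}\label{eq:BL}
\int\prod_ih_i(P_i\x)^{c_i}\,\dd\x\le\prod_i\Big(\int h_i\Big)^{c_i}.
\end{equation}
We also fix the unit vectors $e_1,\dots,e_K\in\RR^{K-1}$ of a regular simplex. They satisfy $\sum_ke_k=0$ and $\sum_ke_ke_k^\top=\frac K{K-1}\I$.

\begin{proof}
Rescale the $\V_k$ to unit variance.

\emph{Case $\delta<\lambda$.} Consider the ratio of the joint density to the product of the marginals. By the law of large numbers, its logarithm is w.h.p.\ at most
\[
-\tfrac d2\log(K\alpha\lambda^{K-1})+o(d)=\tfrac{dK}2\kl\big(\tfrac1K\big\|\alpha\big)+o(d).
\]
Let $\mathcal F$ be this event. Under the product of the marginals, $\prod_kf_k$ has mean at most $(d^2/M)^K$, which gives the bound.

\emph{Case $\delta\ge\lambda$.} Put $r=\delta-1+\alpha$. The case assumption says that $(K-1)r\ge1-\alpha>0$. We can write
\[
\V_k=\sqrt r\,\G_0+\sqrt{1-\alpha}\sum_{i=1}^{K-1}e_{k,i}\G_i ,
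\]
where the $\G_i$ are independent, $\G_0\sim\cN(\mathbf0,(\alpha/r)\I)$, and the others are standard Gaussian. This is an invertible change of variables.

Let $u_k=(\sqrt r,\sqrt{1-\alpha}\,e_k)/\sqrt\delta$, a unit vector, and let $P_k=u_k^\top\otimes\I_d$. Then $\V_k=\sqrt\delta P_k\G$ with $\G=(\G_0,\dots,\G_{K-1})$. Let $P_0$ delete the block $\G_0$. The simplex identities give
\begin{gather*}
c_0P_0^\top P_0+c\sum_{k=1}^KP_k^\top P_k=\I,\\
c=\frac{\delta}{Kr},\qquad c_0=1-\frac{1-\alpha}{(K-1)r}.
\end{gather*}
The case assumption gives $0<c\le1$ and $0\le c_0<1$. Taking traces gives $c_0(K-1)+cK=K$.

Put $\omega=(2\pi e)^{d/2}$. Let $\mathcal F$ be the event that
\begin{itemize}
\item $\|\V_k\|^2\le d+d^{2/3}$ for all $k$;
\item $\|P_0\G\|^2\le(K-1)d+d^{2/3}$;
\item the density of $\G$ at its value is at most $\omega^{-K}(r/\alpha)^{d/2}2^{d^{2/3}}$.
\end{itemize}
It holds w.h.p. Let $h_0$ be the indicator of the ball in the second condition, so that $\int h_0\le\omega^{K-1}2^{o(d)}$. For $k\ge1$, let
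\[
h_k(\x)=f_k(\sqrt\delta\,\x)\,1\{\delta\|\x\|^2\le d+d^{2/3}\}.
\]
On the ball of the first condition, $\phi_1\ge\omega^{-1}2^{-o(d)}$. Therefore
\[
\int h_k\le\delta^{-d/2}\,\omega\,2^{o(d)}\,\E f_k(\V_k)\le\omega\,2^{o(d)}.
\]
Since $h_k\le h_k^c$, Eq.~\eqref{eq:BL} gives
\[
\int h_0(P_0\x)\prod_{k=1}^Kh_k(P_k\x)\,\dd\x\le\omega^K2^{o(d)},
\]
where we first drop $h_0$ if $c_0=0$. Multiplying by the density bound yields $(r/\alpha)^{d/2}2^{o(d)}$, as claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\begin{proof}
Without feedback, the law of each client's error depends only on its own channel. We may therefore give all clients the same output $\z$. We condition on the seed, on any private randomness and on the erasure pattern.

\emph{Step 1: a general bound.} Consider a set of $K'$ clients whose vectors satisfy \eqref{eq:hard} and have alignment $\alpha$. Put $\Gamma=\Gamma_{K'}(\alpha)$, or $\Gamma=R$ if $K'=1$. We claim that if
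\begin{equation}\label{eq:claim}
b<\min\{\Gamma,\ g-\tfrac12\log D'\},
\end{equation}
then w.h.p.\ one of these clients has $\|\hat\w_k-\W\|^2>dD'$.

For a fixed $\z$, each $\hat\w_k$ is a function of $\cL_k$. Let $\mathcal A(\z)$ be the event that $\mathcal F$ and all the $\mathcal E_k$ hold, and that all $K'$ squared errors are at most $dD'$. (For $K'=1$, omit $\mathcal F$.) By Lemma \ref{lem:id}, the part of $\mathcal A(\z)$ on which some $J_k\notin\mathcal S(\hat\w_k,\cL_k)$ has probability at most $K'(D'/v)^{d/2}2^{o(d)}$.

Given all the $\V_k$, the events $J_k\in\mathcal S(\hat\w_k,\cL_k)$ are independent, with probabilities of the form $f_k(\V_k)$. As $J_k$ is independent of $\cL_k$, we have $\E f_k(\V_k)\le d^2/M$. By Lemma \ref{lem:bl}, or directly if $K'=1$, the rest of $\mathcal A(\z)$ has probability at most $2^{-d\Gamma+o(d)}$.

Choose $b'$ strictly between the two sides of \eqref{eq:claim}. Whatever string $\mathbf c$ the server sends, \eqref{eq:ch1} shows that $P(\z|\mathbf c)\le2^{db'}\bar P(\z)$ w.h.p. So all $K'$ squared errors are at most $dD'$ with probability at most
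\[
o(1)+2^{db'}\int\Pr[\mathcal A(\z)]\,\bar P(\dd\z)=o(1).
\]

\emph{Step 2: part (i).} If $K\le1/a$, take the $\V_k$ independent, and let $\W$ be their sum plus independent $\cN(\mathbf0,(1-Ka)v\I)$ noise. Then \eqref{eq:hard} holds, and $\Gamma=KR$.

If $K>1/a$, let
\[
\V_k=a\W+\sqrt{a\kappa}\sum_{i=1}^{K-1}e_{k,i}\G_i,
\]
with $\W\sim\cN(\mathbf0,v\I)$ and independent standard Gaussian $\G_i$. Per coordinate, $\V_k$ has variance $a^2v+a\kappa=av$ and covariance $av$ with $\W$. So \eqref{eq:hard} holds. Since $\sum_k\V_k=Ka\W$, the alignment is $a$. We have $1-a=\kappa/v$ and $\delta-1+a=a/v$. Hence $\delta\ge\lambda$ is equivalent to $K\ge1+\kappa/a$, and in that case $\Gamma=\frac12\log v=g$. Otherwise
\[
\Gamma=KR-\tfrac K2\kl\big(\tfrac1K\big\|a\big)=g-\tfrac K2\kl\big(\tfrac1K\big\|\tfrac a{a+\kappa}\big)\le g.
\]

In every case $\min\{\Gamma,g\}=\underline B_K$. Thus $b<\underline B_K$ gives \eqref{eq:claim} for some $D'>1$. By scaling we may take $D=D'$. Then w.h.p.\ $\|\W-\V_k\|^2\le\kappa dD$ for all $k$, so all lists are $(R,\kappa)$-priors. Conditioning on this event changes probabilities by $o(1)$. Step 1 and a union bound prove (i).

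\emph{Step 3: part (ii).} Let $\V_k=a\W+\sqrt{a\kappa}\,\G_k$ with independent standard Gaussian $\G_k$. Again \eqref{eq:hard} holds. Any $K'\ge2$ of these vectors have alignment $\alpha=a+(1-a)/K'$, with $\lambda=1-a<\delta$. So $\Gamma_{K'}(\alpha)\to g$ as $K'\to\infty$.

Fix $K'$ and $D'>1$ satisfying \eqref{eq:claim}, and scale so that $1<D<D'$. Condition on the lists being $(R,\kappa)$-priors as before. Applying Step 1 to all subsets of size $K'$, w.h.p.\ fewer than $K'$ clients have squared error at most $dD'$. The lower limit in (ii) is therefore at least $(1-K'/K)D'$, which exceeds $D$ for large $K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}
\begin{proof}
\emph{Part (a).} Take $\mathbf v\in\cL$ with $\|\w-\mathbf v\|^2\le\kappa d$. Keeping only its component of \eqref{eq:mix} gives
\[
\Lambda_t\ge2^{-dR}\,\frac{\phi_{t+\kappa t^2}(\Y_t-t\mathbf v)}{\phi_t(\B_t)}.
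\]
W.h.p., $\|\B_t\|^2=dt+o(d)$ and $\|\Y_t-t\mathbf v\|^2\le d(t+\kappa t^2)+o(d)$. Substituting these proves (a).

\emph{Part (b).} Given $\Y_t$, the path $(\Y_s)_{s\le t}$ is a Brownian bridge whose law does not involve $\w$. The client samples it, so we may assume that it sees the whole path. Let $\mathbf m_s$ be the posterior mean computed from $\Y_s$ under $\mu$, and let $\mathsf e_s=\|\mathbf m_s-\w\|^2/d$.

\emph{Step 1: the integrated error is small.} As $\mu$ is a finite Gaussian mixture, $\Lambda_s$ is a smooth function of $(s,\B_s)$. It\^o's formula gives $\dd\Lambda_s=\Lambda_s\langle\mathbf m_s-\w,\dd\B_s\rangle$. Hence $-\ln\Lambda_t=\frac12A_t-Z_t$, where
\[
Z_t=\int_0^t\langle\mathbf m_s-\w,\dd\B_s\rangle,\qquad A_t=d\int_0^t\mathsf e_s\,\dd s .
\]
Here $Z$ is a continuous local martingale with quadratic variation $A$. With $\zeta=d^{-1/4}$, we thus have $\E e^{\zeta Z_t-\zeta^2A_t/2}\le1$. So $Z_t\le\zeta A_t/2+\zeta d$ except with probability at most $e^{-\sqrt d}$. On this event, $\imath_t\le\beta$ implies
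\begin{equation}\label{eq:int}
\int_0^t\mathsf e_s\,\dd s\le2\beta\ln2+o(1).
\end{equation}

\emph{Step 2: many times are good.} Choose $\tau\in(0,t)$ and $\gamma\in(0,1)$ with $G(\gamma\tau)>\beta$. For $s\in[0,\tau]$, put $\xi_s=1-\gamma(\tau-s)$, and call $s$ \emph{good} if $\mathsf e_s\le\gamma/\xi_s$. The function $\gamma/\xi_s$ is bounded, and
\[
\int_0^\tau\frac{\gamma}{\xi_s}\,\dd s=-\ln(1-\gamma\tau)>2\beta\ln2 .
\]
Under \eqref{eq:int}, its integral over the times that are not good is at most $2\beta\ln2+o(1)$. The good times therefore have measure at least a positive constant. The client draws $d$ independent uniform times from $[0,\tau]$. The probability that \eqref{eq:int} holds and none of them is good tends to zero.

\emph{Step 3: a good time gives a good candidate.} For each drawn time $s$, the client forms
\[
\mathbf h_s=\xi_s\mathbf m_s+\gamma(\Y_\tau-\Y_s).
\]
Then $\mathbf h_s-\w=\xi_s(\mathbf m_s-\w)+\gamma(\B_\tau-\B_s)$. Both $\mathbf m_s$ and the goodness of $s$ are determined by the path up to time $s$, and the last increment is independent of that path. Given such a path with $s$ good, the mean of $\|\mathbf h_s-\w\|^2/d$ is
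\[
\xi_s^2\mathsf e_s+\gamma^2(\tau-s)\le\gamma\xi_s+\gamma(1-\xi_s)=\gamma .
\]
By Gaussian concentration, $\|\mathbf h_s-\w\|^2/d$ then exceeds $\gamma'=(1+\gamma)/2$ with probability $e^{-\Omega(d)}$. By a union bound, w.h.p.\ every good drawn time has $\|\mathbf h_s-\w\|^2\le\gamma'd$.

\emph{Step 4: selection.} The unused part of the path gives $(\Y_t-\Y_\tau)/(t-\tau)=\w+\mathbf n$, where $\mathbf n\sim\cN(\mathbf0,\I/(t-\tau))$ is independent of the candidates. The client outputs the candidate nearest to $\w+\mathbf n$. W.h.p., all $d$ candidates satisfy
\[
|\langle\mathbf n,\mathbf h_s-\w\rangle|\le d^{1/4}\|\mathbf h_s-\w\|.
\]
Let $\ell$ be the distance from $\w$ of the output, and $\ell_0$ that of the best candidate. Then $\ell^2-2d^{1/4}\ell\le\ell_0^2+2d^{1/4}\ell_0$, so $\ell\le\ell_0+2d^{1/4}$.

Outside events of vanishing probability, $\imath_t\le\beta$ therefore implies $\ell\le\sqrt{\gamma'd}+2d^{1/4}$. This is at most $\sqrt d$ for large $d$.
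\end{proof}

\subsection{Proof of Proposition \ref{prop:iid}}\label{app:iid}
\begin{proof}
Scale so that $D=1$, and let $\nu$ be large. Each weight is $W=V+Z$, with independent $V\sim\cN(0,\nu)$ and $Z\sim\cN(0,1)$. Client 1 sees $X_1$, which is $W$ plus independent Gaussian noise chosen so that $\mathrm{Var}(W|X_1)=2^{2R}$. Client 2 sees a list $X_2$ of $2^R$ numbers, with $V$ at a uniform position $J$ and independent copies of $V$ elsewhere. Client 1 has conditional rate--distortion function $R$ at distortion $1$. For client 2, sending $J$ attains distortion $1$ at rate $R$.

Suppose that a blind code of $db$ bits meets the budget for both clients. Let $\z$ consist of its message and the seed. By the chain rule,
\begin{align*}
db&\ge I(\mathbf J;\z|\mathbf X_2)+I(\W;\z|\V)\\
&\ge I(\mathbf J;\z|\mathbf X_2)+I(\W;\z|\V,\mathbf X_1),
\end{align*}
where both lines use that $\z$ depends on the other variables only through $\W$.

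\emph{First term.} Client 2 guesses each $J$ as the position of the entry nearest to its estimate. An error requires either another entry within $\nu^{1/4}$ of $V$, or an estimate at distance at least $\nu^{1/4}/2$ from $V$. The mean squared distance from the estimate to $V$, averaged over weights, is at most $4$. So the average error probability tends to zero as $\nu\to\infty$, uniformly in $d$ and in the code. Fano's inequality gives $I(\mathbf J;\z|\mathbf X_2)\ge d(R-o_\nu(1))$.

\emph{Second term.} Put $s=1+1/\nu$. Then $s\V=\W+\mathbf N$, where $\mathbf N\sim\cN(\mathbf0,s\I)$ is independent of $(\W,\mathbf X_1,\z)$. Write $h(\W|\mathbf X_1,\z)=\frac d2\log(2\pi ep)$. The distortion of client 1 forces $p\le1$. The conditional entropy power inequality \cite{egk} gives
\[
h(\W+\mathbf N|\mathbf X_1,\z)\ge\tfrac d2\log\big(2\pi e(p+s)\big).
\]
Consequently,
\begin{align*}
&h(\W|\V,\mathbf X_1,\z)\\
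&\quad=h(\W|\mathbf X_1,\z)+h(\mathbf N)-h(\W+\mathbf N|\mathbf X_1,\z)\\
&\quad\le\frac d2\log\frac{2\pi e\,ps}{p+s}\le\frac d2\log\frac{2\pi e\,s}{1+s}.
\end{align*}
Since $\mathrm{Var}(W|V,X_1)=(2^{-2R}+1/s)^{-1}$, the second term is at least $\frac d2\log\frac{1+s}{1+s2^{-2R}}$. For large $\nu$, the two bounds contradict the assumption on $b$.
\end{proof}

\end{document}
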